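# Fixed-Cardinality Optimization in Bounded-Degree Graphs without Color Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the task of choosing $k$ vertices of an $n$-vertex graph of maximum degree $\Delta\ge 3$ so as to maximize a component linear objective function, such as the number of induced edges. Komusiewicz and Sorge [Discrete Appl. Math., 2015] gave a randomized algorithm with running time $O(\gamma^{k-1}(\Delta+k)n)\cdot T$, where $T$ is the evaluation time and $\gamma=\gamma(\Delta)$ lies between $e(\Delta-1)$ and $4.2(\Delta-1)$.

We give a short, self-contained proof of their theorem in which one exchange argument replaces both color coding and dynamic programming. The resulting algorithm is deterministic and, apart from evaluating the objective function, needs polynomial space. The base of its running time is $e(\Delta-1)$ for $\Delta\ge 4$ and $3e$ for $\Delta=3$, which is smaller than $\gamma$ in both cases.

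*Keywords:* fixed-parameter algorithms, search trees, connected subgraphs, Densest $k$-Subgraph

## 1. Introduction

Many graph problems ask for a best vertex set of a prescribed size. A prominent example is DENSEST $k$-SUBGRAPH, where the chosen vertices should induce as many edges as possible. The general problem reads as follows.

> FIXED-CARDINALITY OPTIMIZATION
> **Input:** A graph $G=(V,E)$ with $n$ vertices, an algorithm that evaluates a function $\phi\colon 2^V\to\mathbb{Q}$, and an integer $k$ with $1\le k\le n$.
> **Task:** Maximize $\phi(S)$ over all $S\subseteq V$ with $|S|=k$.

In graphs of small maximum degree, the connected solutions can simply be listed. The difficulty lies in solutions with several components, which may be far apart. Komusiewicz and Sorge [7] handle these for *component $\chi$-linear* functions $\phi$. Roughly, this means that a monotone function $\chi$ combines the values of the components, and that edges between two sets never do harm (see Definition 1). The main theorem of their framework is the following.

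**Theorem 1** (Komusiewicz and Sorge [7, Theorem 4])**.** *Suppose that $G$ has maximum degree $\Delta\ge 3$, that $\phi$ is component $\chi$-linear, and that evaluating $\phi$ or $\chi$ takes $T(k,G)$ time. Put*
$$\beta:=e(\Delta-1)\qquad\text{and}\qquad \gamma:=\bigl(\log_\beta(\beta/3)\bigr)^{\log_3(\beta/3)}\,e\beta .$$
*Then $\gamma\le 4.2(\Delta-1)$, and* FIXED-CARDINALITY OPTIMIZATION *is solvable in $O(\gamma^{k-1}(\Delta+k)n)\cdot T(k,G)$ time with one-sided error probability at most $1/e$.*

Our aim is a simpler proof of Theorem 1.

*Related Work.* The proof in [7] has three parts. The first enumerates connected subgraphs by a search tree with four types of nodes, whose analysis rests on a bound of Bollobás [2]. The second assembles the subgraphs by color coding [1] and dynamic programming over color sets. The third enlarges the set of colors, estimates the success probability by Stirling's formula, and balances enumeration against dynamic programming. For the first part, one can instead use the simpler procedure of Wernicke [10], analyzed by Komusiewicz and Sommer [6]. We know of no earlier proof of Theorem 1 that avoids the other two parts.

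For DENSEST $k$-SUBGRAPH and related graph partitioning problems, there are also algorithms based on random separation [4] and on representative families [8]. Closest to our approach is the "greediness for parameterization" of Bonnet et al. [3, Theorem 7 of the arXiv version]. They compute a best connected set of each size, and they observe that such a set can replace a component of an optimal solution unless it is close to that solution. They then branch on one vertex at a time, which leads to a running time of $(\Delta k)^{2k}\cdot\mathrm{poly}(n)$.

*Our Results.* We take the exchange idea from Bonnet et al. [3] and change it in two ways: we apply it only to a *smallest* component, and we branch on *entire* components. A component with $j$ vertices then has at most $j$ possible starting vertices. This factor $j$ turns out to be harmless, because the sum that measures its effect is bounded by the expected size of a random subtree, which is a geometric series.

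For graphs of maximum degree at most $\Delta$, where $\Delta\ge4$, and for component $\chi$-linear $\phi$, we obtain a deterministic algorithm with running time
$$O\bigl((e(\Delta-1))^{k-1}\cdot(\Delta+k+T(k,G))\cdot n\bigr)$$
(Theorem 2). This implies Theorem 1 for every $\Delta\ge3$. Table 1 compares the known bounds. Our proof invokes no result from [7] or from the other cited works.

**Table 1:** Exponential running time factors for $\Delta\ge 4$. Each row covers DENSEST $k$-SUBGRAPH.

| method | objective functions | factor | deterministic |
|---|---|---|---|
| branching on vertices [3] | graph partitioning | $(\Delta k)^{2k}$ | yes |
| representative families [8] | graph partitioning | $4^{k+o(k)}\Delta^k$ | yes |
| color coding [7] | component $\chi$-linear | $\gamma^{k-1}$ | no |
| branching on components (Theorem 2) | component $\chi$-linear | $(e(\Delta-1))^{k-1}$ | yes |

## 2. Preliminaries

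Graphs are simple, undirected, and given by adjacency lists. For a vertex set $W$, let $N(W)$ be the set of vertices outside $W$ that have a neighbor in $W$. A *$j$-set* is a set of $j$ vertices. A nonempty set $S$ is *connected* if the induced subgraph $G[S]$ is connected. The *components* of $S$ are the vertex sets of the connected components of $G[S]$. A *composition* of $k$ is a sequence of positive integers with sum $k$.

**Definition 1** ([7])**.** Let $\chi\colon\mathbb{Q}\times\mathbb{Q}\to\mathbb{Q}$ be nondecreasing in each argument. A function $\phi\colon 2^V\to\mathbb{Q}$ is *component $\chi$-linear* if
$$\phi(S)\le\chi\bigl(\phi(A),\phi(S\setminus A)\bigr)\quad\text{for all } S\subseteq V \text{ and all components } A \text{ of } S, \tag{1}$$
$$\phi(X\cup Y)\ge\chi\bigl(\phi(X),\phi(Y)\bigr)\quad\text{for all disjoint } X,Y\subseteq V. \tag{2}$$

We write $T=T(k,G)\ge1$ for the time needed to evaluate $\phi$ on a set of at most $k$ vertices. As is implicit in [7], this also covers comparing two values. Throughout, $\Delta\ge3$ is an integer upper bound on the degrees in $G$, and $\beta:=e(\Delta-1)$. All constants hidden in the $O$-notation are absolute.

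## 3. A Branching Algorithm for Component Linear Functions

We first count and list connected sets (Section 3.1). We then give the algorithm and prove that it is correct (Section 3.2). Finally, we bound its running time (Section 3.3).

### 3.1. Counting and Listing Connected Sets

Fix a root in the infinite $\Delta$-regular tree, and let $a_j\ge1$ be the number of $j$-vertex subtrees that contain the root. The next lemma uses two classical devices: comparison with the regular tree (see, for example, Sokal [9, Proposition 4.2]) and counting connected sets by percolation (see Kesten [5]).

**Lemma 1.** *(i) Each vertex $v$ of $G$ lies in at most $a_j$ connected $j$-sets.*

*(ii) We have $a_j\le e\beta^{j-1}$ for all $j\ge1$, and*
$$\rho:=\sum_{j\ge1} j\,a_j\,\beta^{-j}\le\frac{(\Delta+1)(\Delta+2)}{2\Delta^2}.$$
*In particular, $\rho\le 15/16$ if $\Delta\ge4$.*

*Proof.* (i): The paths of $G$ that start in $v$ form a rooted tree, in which the parent of a path is obtained by dropping its last vertex. This tree has maximum degree at most $\Delta$, so it embeds in the regular tree, root to root. For each connected $j$-set $W\ni v$, choose a spanning tree of $G[W]$. Its $j$ paths starting in $v$ form a subtree containing the root. This subtree determines $W$, since $W$ is the set of last vertices of these paths.

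(ii): Keep each edge of the regular tree independently with probability $p:=1/(\Delta+1)$, and let $K$ be the number of vertices in the component of the root. There are $\Delta(\Delta-1)^{\ell-1}$ vertices at distance $\ell\ge1$ from the root, so
$$\mathbb{E}[K]=1+\sum_{\ell\ge1}\Delta(\Delta-1)^{\ell-1}p^\ell=\frac{\Delta+2}{2}.$$
A subtree with $j$ vertices has $j-1$ edges, and $(\Delta-2)j+2$ edges leave it. With $x:=p(1-p)^{\Delta-2}$, this gives
$$\Pr[K=j]=a_j\,p^{j-1}(1-p)^{(\Delta-2)j+2}=\frac{\Delta^2}{\Delta+1}\,a_j\,x^j .$$
Moreover, $x\ge1/\beta$, because
$$\ln\frac{1}{(\Delta-1)x}=\Delta\ln\Bigl(1+\frac1\Delta\Bigr)+\ln\Bigl(1+\frac1{\Delta^2-1}\Bigr)\le 1-\frac1{2\Delta}+\frac1{3\Delta^2}+\frac1{\Delta^2-1}\le1 .$$
The last step holds since, for $\Delta\ge3$, the final two summands are at most $\frac1{9\Delta}$ and $\frac3{8\Delta}$, respectively. Hence
$$a_j\,\beta^{-j}\le\frac{\Delta+1}{\Delta^2}\Pr[K=j].$$
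The right-hand side is at most $1/(\Delta-1)=e/\beta$, which proves the first claim. Multiplying by $j$ and summing over $j$ gives $\rho\le\frac{\Delta+1}{\Delta^2}\,\mathbb{E}[K]$, which is the second. □

To list the connected sets, we use the standard extension procedure [6, 10]. We include its proof for completeness.

**Lemma 2.** *Let $H$ be an induced subgraph of $G$. For each vertex $v$ of $H$ and each $j\ge 1$, there are $O(\beta^{j-1})$ connected sets of $H$ that contain $v$ and have size at most $j$. After a single $O(n)$-time initialization, they can be listed in $O(\beta^{j-1}(\Delta+j))$ time.*

*Proof.* By Lemma 1, their number is at most $a_1+\dots+a_j=O(\beta^{j-1})$.

We list them recursively, taking neighborhoods in $H$. A call receives a connected set $W$ and a set $F\subseteq N(W)$. It is responsible for the connected supersets of $W$ that avoid $F$ and have size at most $j$. The first call receives $(\{v\},\emptyset)$. Each call reports $W$. If $|W|<j$, it writes $N(W)\setminus F=\{u_1,\dots,u_s\}$ and recurses on
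$$\bigl(W\cup\{u_t\},\;F\cup\{u_1,\dots,u_{t-1}\}\bigr)\qquad\text{for } t=1,\dots,s.$$
Any set $Y\ne W$ for which the call is responsible contains some $u_t$. Exactly one child is responsible for $Y$, namely the one with the least such $t$. Thus each set is reported exactly once.

We keep the vertices of $W\cup N(W)$ marked and store $N(W)\setminus F$ as a linked list. The list of the $t$th child consists of the unmarked neighbors of $u_t$, followed by a pointer to $u_{t+1},\dots,u_s$. These neighbors are marked before the recursive call and unmarked after it. Each call therefore costs $O(\Delta)$ time, plus $O(j)$ time to report its set. □

### 3.2. Branching on Components

For an induced subgraph $H$ of $G$, let $C(H,i)$ be a connected $i$-set of $H$ with maximum value of $\phi$, provided that $H$ has a connected $i$-set. We compute it by applying Lemma 2, with $j=i$, to every vertex of $H$ and keeping the first best $i$-set. In particular, the result depends only on $H$ and $i$. The function $\phi$ is always the one given in the input; it does not change when vertices are deleted.

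The following procedure receives $H$ and a guess for the component sizes of a solution.

> $\mathrm{Branch}(H;k_1,\dots,k_r)$
>
> 1. Compute $C:=C(H,\min\{k_1,\dots,k_r\})$. If it does not exist, return nothing.
> 2. If $r=1$, return $C$.
> 3. For each $v\in C$ and each connected $k_1$-set $W\ni v$ of $H$, call $\mathrm{Branch}(H-W;k_2,\dots,k_r)$. If this call returns a set $R$, then $W\cup R$ is a *candidate*.
> 4. Return a candidate with maximum value of $\phi$, or nothing if there is no candidate.

The algorithm runs $\mathrm{Branch}(G;k_1,\dots,k_r)$ for every composition $(k_1,\dots,k_r)$ of $k$ and outputs the best set returned.

The sets $W$ and $R$ in Step 3 are disjoint, so every returned set consists of exactly $k_1+\dots+k_r$ vertices of $H$. Correctness thus follows by applying the next lemma to $H=G$ and an optimal solution $S$.

**Lemma 3.** *Let $\phi$ be component $\chi$-linear, and let $S$ be a nonempty vertex set of an induced subgraph $H$ of $G$. The component sizes of $S$ have an ordering $k_1,\dots,k_r$ such that $\mathrm{Branch}(H;k_1,\dots,k_r)$ returns a set of value at least $\phi(S)$.*

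*Proof.* We use induction on the number $r$ of components. Let $i$ be the smallest size of a component of $S$. Then $C:=C(H,i)$ exists, and Step 1 computes this set whichever ordering we choose. If $r=1$, then $C$ is returned and $\phi(C)\ge\phi(S)$.

For $r\ge2$, we choose a component $A$ of $S$ and a set $W$ as follows.

- If some component of $S$ meets $C$, let $A$ be such a component and put $W:=A$.
- Otherwise, let $A$ be a component of size $i$ and put $W:=C$.

In both cases, $W$ is connected, meets $C$, is disjoint from $S\setminus A$, and satisfies $|W|=|A|$ and $\phi(W)\ge\phi(A)$.

Apply the induction hypothesis to $S\setminus A$ in $H-W$. It gives an ordering $k_2,\dots,k_r$ of the remaining component sizes such that $\mathrm{Branch}(H-W;k_2,\dots,k_r)$ returns a set $R$ with $\phi(R)\ge\phi(S\setminus A)$. For $k_1:=|A|$, the set $W\cup R$ is a candidate in Step 3. By (2), the monotonicity of $\chi$, and (1),
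$$\phi(W\cup R)\ge\chi\bigl(\phi(W),\phi(R)\bigr)\ge\chi\bigl(\phi(A),\phi(S\setminus A)\bigr)\ge\phi(S). \qquad\square$$

### 3.3. Bounding the Running Time

Taking the minimum in Step 1 ensures that $|C|\le k_1$. This is what allows us to apply Lemma 1(ii).

**Theorem 2.** *Suppose that*

1. *$G$ has maximum degree at most $\Delta$, where $\Delta\ge4$,*
2. *$\phi$ is component $\chi$-linear for some $\chi$, and*
3. *evaluating $\phi$ takes $T$ time.*

*Then a $k$-set maximizing $\phi$ can be found deterministically in $O\bigl((e(\Delta-1))^{k-1}(\Delta+k+T)\,n\bigr)$ time. Apart from evaluating $\phi$ and storing $O(k)$ of its values, polynomial space suffices.*

*Proof.* The algorithm is correct by Lemma 3. Put $\tau:=(\Delta+k+T)n$ and $b_j:=ja_j\ge1$.

Consider a call of $\mathrm{Branch}$ whose sequence starts with $j$. Since $|C|\le j$, it has at most $b_j$ children by Lemma 1(i). By Lemma 2, computing $C$ and listing the sets $W$ takes $O(\beta^{j-1}\tau)$ time. We also charge to each call the $O(\tau)$ time needed to build its graph and its sequence, and to evaluate and compare the set formed from its answer.

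For a composition $(k_1,\dots,k_r)$, the $s$th level of the recursion has at most $\prod_{t<s}b_{k_t}\le\prod_{t\ne s}b_{k_t}$ calls. Up to a constant factor, this level thus costs at most
$$\tau\,\beta^{k_s-1}\prod_{t\ne s}b_{k_t}=\tau\,\beta^{k-1}\prod_{t\ne s}b_{k_t}\beta^{-k_t}.$$
Fix $r$ and $s$. A composition of $k$ into $r$ parts is determined by its entries $k_t$ with $t\ne s$. Hence the last product, summed over all these compositions, is at most $\bigl(\sum_{j\ge1}b_j\beta^{-j}\bigr)^{r-1}=\rho^{r-1}$. Summing over $s\le r$ and over $r$, the total time is at most a constant times
$$\tau\,\beta^{k-1}\sum_{r\ge1}r\rho^{r-1}=\frac{\tau\,\beta^{k-1}}{(1-\rho)^2}\le256\,\tau\,\beta^{k-1}.$$

Finally, the recursion has depth at most $k$. Each level stores only its graph, its sequence, the set $C$, the state of one enumeration, and its best candidate so far. □

It remains to compare the bases.

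*Proof of Theorem 1.* Put $u:=\log_3(\beta/3)>0$. Then $\log_\beta(\beta/3)=u/(u+1)$, and so
$$\gamma=\frac{e\beta}{(1+1/u)^u}.$$
The denominator increases with $u$ and is less than $e$. Thus $\gamma>\beta$, and $\gamma/(\Delta-1)$ is largest for $\Delta=3$, where $\gamma=8.38\ldots$. This shows that $\gamma\le4.2(\Delta-1)$.

For $\Delta\ge4$, Theorem 2 has base $\beta<\gamma$. For $\Delta=3$, we apply it with degree bound $4$ and obtain the base $3e=8.15\ldots<\gamma$. Since $\Delta+k+T\le2(\Delta+k)T$, the claimed running time follows in both cases, with error probability zero. □

## 4. Application to Dense Subgraphs

The number of edges induced by a set is additive over its components and superadditive over disjoint sets. It is therefore component $+$-linear. It can be evaluated in $O(k\Delta)$ time by marking the set and scanning its adjacency lists. Theorem 2 thus yields the following.

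**Corollary 1.** *On graphs of maximum degree at most $\Delta$, where $\Delta\ge4$,* DENSEST $k$-SUBGRAPH *can be solved deterministically in $O\bigl((e(\Delta-1))^{k-1}k\Delta n\bigr)$ time and polynomial space.*

The algorithms in [7, Theorems 5–7] for $\mu$-CLIQUE and DENSEST $k$-SUBGRAPH use randomness only through Theorem 1, so they become deterministic as well.

## 5. Outlook

For $\Delta\ge4$, the base in Theorem 2 equals the one that Komusiewicz and Sorge obtain when the solution is required to be connected [7, Theorem 3]. For $\Delta=3$, Lemma 1 gives only $\rho\le10/9$, and we have proved the base $3e$ rather than $2e$. Step 3 visits a set $W$ once for each vertex of $W\cap C$, and accounting for this repetition might close the gap. A broader question is whether, for each fixed $\Delta$, component linear functions can be maximized with a base equal to the exact growth rate of the numbers $a_j$.
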